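\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\J}{\mathcal J}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Onset of pulsatile activity in Heaviside neural fields with finite propagation speed: dimension two is critical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delays can destabilize the pulses of a neural field through a pair of imaginary eigenvalues. We determine the nonlinear dynamics near such an instability for the Amari equation on $\R^d$, with Heaviside firing rate, smooth connectivity $\J$ and delay $\tau+|x|/c$, $\tau>0$. We assume that a radial pulse loses stability through a simple pair of roots in a single spherical-harmonic degree. We prove a reduction to a finite-dimensional system and compute its normal form. For finite $c$ this is the classical cubic normal form if $d\ge3$, whereas for $d=1,2$ it contains an explicit term of lower order. When the leading coefficient has nonzero real part, breathers at distance $\mu$ from the threshold have amplitude of order $|\mu|$ for $d=1$, $(|\mu|/\log(1/|\mu|))^{1/2}$ for $d=2$, and $|\mu|^{1/2}$ for $d\ge3$. If $d\le2$ and the instability is continued from $c=\infty$, then for all large finite $c$ the bifurcation is subcritical if $\J(0)<0$ and supercritical if $\J(0)>0$, whatever its direction at $c=\infty$. For one-dimensional fronts with one transversal threshold crossing, the first Hopf bifurcation is subcritical at every finite speed. We also treat planar sloshers, bistability at large speed, and the first Lyapunov coefficient for steep smooth firing rates.
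\end{abstract}

\noindent\textbf{Key words.} Neural field equations, propagation delays, Hopf bifurcation, normal form, breathers.

\noindent\textbf{AMS subject classifications.} 92C20, 34K18, 34K19, 45K05.

\section{Introduction}

The response of cortical tissue to a steady localized stimulus need not be steady. Signals need time to cross synapses and to travel along axons, and these delays can turn a patch of activity into an oscillator. It then matters how the oscillation sets in. It may grow continuously from the resting state, or it may appear abruptly and persist when the parameters are brought back.

Neural field equations are the standard macroscopic setting for this question \cite{amari,bressloff}. With a Heaviside firing rate, their pulses and the spectra of these pulses can be computed explicitly \cite{amari,CO}. Folias and Bressloff \cite{FB} showed that adaptation can make a pulse breathe. Faye and Touboul \cite{FT} showed that delays alone have the same effect. They obtained Hopf instabilities of pulses and fronts by formal linearization in arbitrary dimension, and observed symmetric oscillations (\emph{breathers}) and asymmetric ones (\emph{sloshers}) in simulations. They left open the reduction to normal form, the stability of the oscillations, and the presence of Bautin points, where the bifurcation changes direction.

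For smooth firing rates, center manifolds and normal forms of delayed neural fields are available \cite{vG,VF}, also on two-dimensional domains \cite{Spek}. This theory needs three derivatives of the firing rate. For the Heaviside rate, Folias \cite{F} derived a cubic amplitude equation in a model with adaptation and no delay, and interface equations without delay were developed in \cite{CSB}. Parks and Kilpatrick \cite{PK} recently studied interfaces on a ring with general delays, by linearization and by a nonlinear approximation of first order in the delays. We know of no earlier Hopf bifurcation theorem for Heaviside fields with finite propagation speed.

Here we prove such a theorem, and find that the cubic normal form is not the right one in dimensions one and two. The reason is geometric. A signal emitted at the boundary of the active region, and received at normal offset $\zeta$ and tangential offset $y\in\R^{d-1}$, travels the distance $(\zeta^2+|y|^2)^{1/2}$. As $\zeta\to0$,
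\[
\int_{|y|<1}\Big(\sqrt{\zeta^2+|y|^2}-|y|\Big)dy\ \asymp\
\begin{cases}|\zeta|,&d=1,\\ \zeta^2\log(1/|\zeta|),&d=2,\\ \zeta^2,&d\ge3.\end{cases}
\]
This extra distance enters the equation multiplied by the velocity of the boundary and divided by $c$. It is invisible in the linearization, but for $d\le2$ it is larger than all cubic terms.

We work with a smooth connectivity $\J$ and a positive synaptic delay, at a point where stability is lost through one simple pair of roots (hypothesis (H) below). The main result is the normal form of Theorem~\ref{th:nf}. When its leading coefficient has nonzero real part, it gives the existence, uniqueness, amplitude and stability of small breathers in every dimension (Theorem~\ref{th:onset}), and the stability of rotating and standing sloshers in the plane (Theorem~\ref{th:slosh}). Stability always refers to perturbations without symmetry.

The new coefficient is explicit. On a Hopf curve issued from $c=\infty$, its real part has the sign of $-\J(0)$ for large $c$, provided $\J(0)\ne0$. For the locally inhibitory kernels of \cite{FT} and $d\le2$, the bifurcation is therefore subcritical at all large finite speeds (Theorem~\ref{th:sign}). If breathers bifurcate supercritically at $c=\infty$, then infinite speed plays the role of a Bautin point (Theorem~\ref{th:fold}).

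Several ingredients come from earlier work. We follow the interface, as Amari did \cite{amari}. We construct the center manifold from a convolution equation, in the spirit of \cite{DvG,FS}, and use two norms, as is usual for state-dependent delays \cite{HKWW}. Linear growth of the amplitude is known for ordinary differential equations with terms $u_i|u_j|$; see Steinherr Zazo and Rademacher \cite{SR}, whose work is the closest to our one-dimensional normal form. The distinction between rotating and standing waves is that of the smooth equivariant theory \cite{GS}.

Section~\ref{sec:model} presents the model and its interface equation. Section~\ref{sec:pulses} treats pulses and section~\ref{sec:fronts} treats fronts. Section~\ref{sec:smooth} shows that the same dependence on dimension governs steep smooth firing rates.

\section{Delayed Neural Fields and Their Interfaces}\label{sec:model}

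We consider, for $x\in\R^d$,
\begin{equation}\label{eq:nfe}
\partial_tu(x,t)=-u(x,t)+\int_{\R^d}\J(|x-y|)\,f\big(u(y,t-\tau-\kappa|x-y|)\big)\,dy+\I(|x|),
\end{equation}
where $f(u)=\mathbf 1_{\{u>\theta\}}$, $\tau>0$ and $\kappa=1/c\ge0$. We assume that $x\mapsto\J(|x|)$ is a Schwartz function, for instance a difference of Gaussians, and that $x\mapsto\I(|x|)$ is smooth and bounded with all its derivatives. Since $\tau>0$, a bounded continuous history on $t\le0$ determines a unique global solution by the method of steps.

We fix a stationary pulse of radius $a>0$,
\[
\U(|x|)=\int_{|y|<a}\J(|x-y|)\,dy+\I(|x|),
\]
with $\U>\theta$ on $[0,a)$, $\U<\theta$ on $(a,\infty)$, $\limsup_{r\to\infty}\U(r)<\theta$, and $\gamma:=-\U'(a)>0$. The pulse does not depend on the parameters $p=(\tau,\kappa)$.

\subsection{The linear instability}

Let $\Sp$ be the unit sphere of $\R^d$; for $d=1$ this is $\{\pm1\}$ with the counting measure. For $\vp,\psi\in\Sp$ we write $m=|\vp-\psi|$. For $\re\sigma>-1$ define a compact operator on $C(\Sp)$ by
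\[
(\widehat K(\sigma)q)(\vp)=\frac{a^{d-1}}{\gamma(1+\sigma)}\int_\Sp\J(am)\,e^{-\sigma(\tau+\kappa am)}q(\psi)\,d\psi .
\]
On the space $E_j$ of complex spherical harmonics of degree $j$, it is multiplication by a scalar $K_j(\sigma)$. For $d=1$, $E_0$ and $E_1$ are the even and the odd functions. The equations $K_j(\sigma)=1$ form the dispersion relationship of \cite{FT}, written on spherical harmonics. Our standing hypothesis concerns a point $p_0=(\tau_0,\kappa_0)$ with $\tau_0>0$ and $\kappa_0\ge0$.

\begin{itemize}
\item[(H)] At $p_0$, the only roots with $\re\sigma\ge0$ of the equations $K_j(\sigma)=1$ are two simple roots $\pm i\omega_0\ne0$ of a single equation $K_n(\sigma)=1$.
\end{itemize}

We take $\omega_0>0$. For $p$ near $p_0$ let $\lambda=\mu+i\omega$ be the root near $i\omega_0$, and put $b=-1/K_n'(\lambda)$. Then $\partial_\tau\lambda=-b\lambda$. We write $E=E_n$, and $\Pi$ for the orthogonal projection onto $E$. For $Z\in E$, $|Z|^2$ is the mean of $|Z(\vp)|^2$ over $\Sp$. If $n=0$ or $d=1$, then $\dim_{\mathbb C}E=1$ and $|Z(\vp)|=|Z|$ for all $\vp$. Constants $C$ are uniform for $p$ near $p_0$.

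Let $[v]_T$ be the sum of the supremum of $|v|$ and the Lipschitz constant of $v$ on $\R^d\times(-\infty,T]$. With $\ve_0>0$ a sufficiently small constant, a history is \emph{admissible} if $[u-\U]_0\le\ve_0$, and a solution defined for all $t\in\R$ is \emph{small} if $[u-\U]_\infty\le\ve_0$. The orbit of a solution includes its time shifts and rotations. A small solution is \emph{stable} if every solution whose history is admissible and uniformly close to its own stays uniformly close to its orbit and converges to it. It is \emph{unstable} if some solution outside its orbit converges to that orbit as $t\to-\infty$. Periodic solutions are understood to be nonconstant.

\subsection{The interface equation}

For a continuous function $h$ on $\Sp\times(-\infty,0]$, Lipschitz in time, and $\beta\ge0$, put
\[
|h|_\beta=\sup_{\vp,\,t\le0}e^{\beta t}|h(\vp,t)|,\qquad \|h\|_\beta=|h|_\beta+|h_t|_\beta .
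\]
We also use $\|\cdot\|_0$ on other half-lines $(-\infty,T]$.

Let $v=u-\U$. If $[v]_T$ is small, then for $t\le T$ the active region is $\{r\psi:\ 0\le r<a+h(\psi,t)\}$, where the \emph{interface} $h$ satisfies $\|h\|_0\le C[v]_T$. Moreover $h$ is a Lipschitz function of $v$ for the supremum norms. Both facts hold because $u$ decreases radially near $r=a$, with slope at most $-\gamma/2$, and stays away from $\theta$ elsewhere.

Suppose $\|h\|_0\le\delta_0$, a small constant. For each $x,\psi,t$ the equation
\[
\eta=h\big(\psi,\,t-\tau-\kappa|x-(a+\eta)\psi|\big)
\]
has a unique solution, by contraction, and $r\psi$ is active at its retarded time exactly when $r<a+\eta$. Hence \eqref{eq:nfe} reads
\begin{equation}\label{eq:v}
v_t=-v+n_h,\qquad n_h(x,t)=\int_\Sp\int_a^{a+\eta}\J(|x-r\psi|)\,r^{d-1}\,dr\,d\psi .
\end{equation}
The function $n_h(\cdot,t)$ involves $h$ only up to time $t-\tau$. Its supremum and its Lipschitz constant in $x$ are at most $C\|h\|_0$, and it is a Lipschitz function of $h$ for the supremum norms.

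For a solution bounded in the past, $v=\int_0^\infty e^{-s}n_h(\cdot,t-s)\,ds$. We insert this in the condition $u((a+h)\vp,t)=\theta$. Put
\begin{gather*}
D(\xi,\eta)=|(a+\xi)\vp-(a+\eta)\psi|,\qquad \Delta=D-am,\\
P(\xi,\eta)=\frac1\gamma\int_0^\eta\J(D(\xi,\eta'))(a+\eta')^{d-1}d\eta',\qquad Y(\xi)=\frac{\U(a+\xi)-\theta}\gamma+\xi .
\end{gather*}
Then $Y(\xi)=O(\xi^2)$, $P(\xi,0)=0$, and $P$ is smooth with bounds independent of $m$. The function $\Delta$ vanishes at the origin and is $1$-Lipschitz in each variable, but its second derivatives are only $O(1/m)$. From now on, given $(\vp,t,\psi,s)$, we write
\begin{equation}\label{eq:eta}
t'=t-s-\tau-\kappa am,\quad \xi=h(\vp,t),\quad \eta_0=h(\psi,t'),\quad \eta=h\big(\psi,t'-\kappa\Delta(\xi,\eta)\big).
\end{equation}
Derivatives of $P$ written without arguments are taken at the origin; thus $P_\eta=a^{d-1}\J(am)/\gamma$. The interface equation is
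\begin{equation}\label{eq:int}
h=Kh+G(h),
\end{equation}
where
\[
Kh=\int_0^\infty\!\!\int_\Sp e^{-s}P_\eta\,\eta_0\,d\psi\,ds,\qquad
G(h)=Y(\xi)+\int_0^\infty\!\!\int_\Sp e^{-s}\big[P(\xi,\eta)-P_\eta\,\eta_0\big]d\psi\,ds .
\]
The operator $K$ is a convolution in time, with kernel $O(e^{-t})$ and Laplace transform $\widehat K$. Both $K$ and $G$ are causal, and commute with time shifts and with $\mathbf O(d)$.

Conversely, let $h$ solve \eqref{eq:int} on $(-\infty,T]$ with $\|h\|_0$ small, and put $u=\U+\int_0^\infty e^{-s}n_h(\cdot,t-s)ds$. Then $[u-\U]_T\le C\|h\|_0$, the interface of $u$ is $h$, and so $u$ solves \eqref{eq:nfe}.

\begin{lemma}\label{lem:G}
Let $\|h\|_0,\|\tilde h\|_0\le\delta_0$, and let $\beta,\beta'\ge0$ with $\beta+\beta'\le\frac12$. Then
\[
|G(h)-G(\tilde h)|_{\beta+\beta'}\le C\big(\|h\|_{\beta'}+\|\tilde h\|_{\beta'}\big)|h-\tilde h|_\beta,\qquad \|G(h)\|_\beta\le C\|h\|_0\|h\|_\beta .
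\]
\end{lemma}

\begin{proof}
Fix $\vp,\psi,t$. Put $k=h-\tilde h$, $L=|k|_\beta e^{\beta(s-t)}$ and $L'=(\|h\|_{\beta'}+\|\tilde h\|_{\beta'})e^{\beta'(s-t)}$. By \eqref{eq:eta}, the quantities $\xi,\eta,\Delta,\partial_s\Delta$ and their analogues for $\tilde h$ are $O(L')$, while $\xi-\tilde\xi$, $\eta-\tilde\eta$ and $\Delta-\tilde\Delta$ are $O(L)$. The gradients of $Y$ and of $P(\xi,\eta)-P_\eta\eta$ vanish at the origin, so these terms contribute $O(LL')$. It remains to treat
\[
(\eta-\eta_0)-(\tilde\eta-\tilde\eta_0)=\big[k(\psi,t'-\kappa\Delta)-k(\psi,t')\big]+\big[\tilde h(\psi,t'-\kappa\Delta)-\tilde h(\psi,t'-\kappa\tilde\Delta)\big].
\]
The second bracket is $O(LL')$. For the first we use the integration in $s$. The substitution $s\mapsto s+\kappa\Delta$ gives
\[
\int_0^\infty e^{-s}k(\psi,t')\,ds=\int_0^\infty e^{-s}k(\psi,t'-\kappa\Delta)\,e^{-\kappa\Delta}(1+\kappa\partial_s\Delta)\,ds+O(LL'|_{s=0}),
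\]
and $e^{-\kappa\Delta}(1+\kappa\partial_s\Delta)=1+O(L')$. This proves the first inequality. For the second, take $\beta'=0$ and let $\tilde h$ be either zero or a time shift of $h$.
\end{proof}

\section{Pulses: Reduction, Normal Form and Onset of Breathers and Sloshers}\label{sec:pulses}

Hypothesis (H) is assumed throughout this section.

\subsection{Reduction in general dimensions}

We first separate the critical mode from the rest of the linear equation.

\begin{lemma}\label{lem:lin}
There are $\nu\in(0,\frac12)$ and causal, $\mathbf O(d)$-equivariant convolution operators $\cS$ (real) and $\cZ$ (with values in $E$), such that $\cS-1$ and $\cZ$ have kernels of operator norm $O(e^{-\nu t})$ and the following holds for bounded functions on a half-line $(-\infty,T]$, with $g,h$ real. If $g=h-Kh$ and $z=\cZ h$, then
\begin{equation}\label{eq:split}
\dot z=\lambda z+2b\,\Pi g,\qquad h=\re z+\cS g .
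\end{equation}
Conversely, \eqref{eq:split} implies $g=h-Kh$ and $z=\cZ h$.
\end{lemma}

\begin{proof}
The operator $\widehat K(\sigma)$ is compact, norm continuous in $p$, and $O(|\sigma|^{-1})$ at infinity in $\re\sigma\ge-\frac12$. By (H) there is $\nu$ such that
\[
\widehat\cS(\sigma)=(1-\widehat K(\sigma))^{-1}-\frac{b\,\Pi}{\sigma-\lambda}-\frac{\bar b\,\Pi}{\sigma-\bar\lambda},\qquad
\widehat\cZ(\sigma)=\frac{2b\,(1-K_n(\sigma))}{\sigma-\lambda}\,\Pi
\]
are holomorphic and bounded on $\re\sigma\ge-\nu$, uniformly for $p$ near $p_0$. The functions
\[
\widehat\cS-1-\widehat K+\frac{2(\re b)\Pi}{1+\sigma},\qquad \widehat\cZ-\frac{2b\,\Pi}{1+\sigma}
\]
are $O(|\sigma|^{-2})$. Laplace inversion on the line $\re\sigma=-\nu$ therefore gives the kernels. Comparing symbols, we find
\[
(\partial_t-\lambda)\cZ=2b\,\Pi(1-K),\qquad \re\cZ+\cS(1-K)=1,
\]
and all these operators commute. This gives \eqref{eq:split}.

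Conversely, applying $\cZ$ to the first equation of \eqref{eq:split} gives $(1-K)z=\cZ g$. Hence $(1-K)h=\re\cZ g+(1-K)\cS g=g$. Then $z-\cZ h$ solves $\dot y=\lambda y$ and has zero real part, so it vanishes.
\end{proof}

We fix $\alpha=\nu/5$ and assume $|\mu|\le\alpha/4$. Then $\cS$ is bounded for $|\cdot|_\beta$ and $\|\cdot\|_\beta$ when $0\le\beta\le4\alpha$. The map $g\mapsto\int_0^te^{\lambda(t-s)}g(s)ds$ is bounded from $|\cdot|_\beta$ to $\|\cdot\|_\beta$ when $\alpha\le\beta\le4\alpha$.

\begin{theorem}[Reduction]\label{th:red}
There is $A_0>0$ such that, for $p$ near $p_0$, there are an $\mathbf O(d)$-equivariant Lipschitz vector field $V$ on $E$, with $V(0)=0$, and an equivariant Lipschitz map $H:E\to C(\Sp)$, with $H(z)=\re z+O(|z|^2)$, having the following properties.
\begin{enumerate}
\item[(i)] A solution of $\dot z=V(z)$ with $|z|\le A\le A_0$ on $(-\infty,T]$ yields a solution of \eqref{eq:nfe} with interface $H(z(t))$ and $[u-\U]_T\le CA$. This correspondence is injective, and every small solution arises in this way.
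\item[(ii)] Let $u^*$ be a small solution, for instance $\U$, with trajectory $z^*$. Let $u$ have an admissible history, and put $\ve=\sup_{x,\,t\le0}|u-u^*|$. There is a solution $\tilde z$ of $\dot z=V(z)$ with $|\tilde z(0)-z^*(0)|\le C\ve$ such that, for $t\ge0$ and as long as $|\tilde z|\le A_0/2$, the interface of $u$ exists and
\[
\sup_\Sp|h(\cdot,t)-H(\tilde z(t))|\le C\ve e^{-\alpha t}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\chi$ be the radial retraction of $E$ onto the ball of small radius $\delta$. The set $\{g:\|g\|_0\le\delta\}$ is complete for $|\cdot|_\alpha$. For $g$ in this set and $z_0\in E$, put
\begin{equation}\label{eq:fix}
z(t)=e^{\lambda t}z_0+2b\int_0^te^{\lambda(t-s)}\Pi g(s)\,ds,\qquad h=\re\chi(z)+\cS g,\qquad \mathcal T(z_0,g)=G(h).
\end{equation}
Since $|\frac d{dt}\chi(z)|\le\min(1,\delta/|z|)\,|\dot z|\le C\delta$, we have $\|h\|_0\le C\delta$. By Lemma~\ref{lem:G}, $\|\mathcal T\|_0\le C\delta^2$, and $\mathcal T$ is $C\delta$-Lipschitz in $(z_0,g)$ for $|\cdot|_\alpha$. Here $C$ is independent of $\delta$. For small $\delta$ there is thus a unique fixed point $g[z_0]$, and it is $C\delta$-Lipschitz in $z_0$. At the fixed point Lemma~\ref{lem:G} gives $\|g\|_\alpha\le C\delta\|h\|_\alpha$, whence
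\begin{equation}\label{eq:apriori}
\|z\|_\alpha+\|h\|_\alpha\le C|z_0|,\qquad |g|_{2\alpha}\le C|z_0|^2 .
\end{equation}
Define $V(z_0)=\lambda z_0+2b\,\Pi g[z_0](\cdot,0)$ and $H(z_0)=h(\cdot,0)$. By uniqueness, $g[z(t)]=g[z_0](\cdot,t+\cdot)$ for $t\le0$. So the function $z$ in \eqref{eq:fix} is the backward trajectory of $V$ through $z_0$, and $h(\cdot,t)=H(z(t))$.

If $|z|\le A\le\delta$, the retraction is inactive. Lemma~\ref{lem:lin} then shows that $h$ solves \eqref{eq:int} and that $z=\cZ h$. Moreover $\|h\|_0\le CA+C\delta\|h\|_0$. Conversely, for a small solution, $z=\cZ h$ and $g=G(h)$ form a fixed point of \eqref{eq:fix} after any time shift. This proves (i).

For (ii), suppose that the interface of $u$ exists on $(-\infty,T]$ with $\|h\|_0\le\delta$. Put $z=\cZ h$ and $g=h-Kh=G(h)+g^\sharp$. By \eqref{eq:v}, for $t\ge0$,
\[
g^\sharp(\vp,t)=\gamma^{-1}e^{-t}v^\sharp\big((a+h(\vp,t))\vp\big),\qquad v^\sharp=v(\cdot,0)-\int_0^\infty e^{-s}n_h(\cdot,-s)\,ds .
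\]
For $t\le0$, $g^\sharp$ is controlled by Lemma~\ref{lem:G}. Both $g^\sharp$ and $v^\sharp$ vanish for $u^*$. Therefore
\[
\|g^\sharp\|_0\le C\ve_0,\qquad |g^\sharp(\vp,t)|\le C\ve\min(1,e^{-t}).
\]
From \eqref{eq:split} and Lemma~\ref{lem:G} we obtain $\|h\|_0+\|g\|_0\le C(\sup|z|+\ve_0)$. By \eqref{eq:v}, $[v]_{T+\tau}$ obeys a bound of the same form. Choose $\ve_0\ll A_0\ll\delta$. By induction in steps of length $\tau$, the interface exists and $\|h\|_0,\|g\|_0\le\delta$ up to the first time $T_*\le\infty$ at which $|z|=A_0$.

For $0\le t<T_*$, the shifted function $g(\cdot,t+\cdot)$ is a fixed point of $\mathcal T(z(t),\cdot)$ up to the error $g^\sharp(\cdot,t+\cdot)$, whose norm $|\cdot|_\alpha$ is at most $C\ve e^{-\alpha t}$. Hence
\[
|\dot z-V(z)|+\sup_\Sp|h(\cdot,t)-H(z(t))|\le C\ve e^{-\alpha t}.
\]
For small $\delta$, the map $V(z)-i\omega z$ is $\alpha/2$-Lipschitz. The flow $\mathcal F_t$ of $V$ is then $e^{\alpha|t|/2}$-Lipschitz. So for $s\ge t$ the curve $s\mapsto\mathcal F_{t-s}(z(s))$ has speed at most $C\ve e^{\alpha(s-t)/2-\alpha s}$. Its limit $\tilde z(t)$ as $s\uparrow T_*$ is a trajectory of $V$, and $|z-\tilde z|\le C\ve e^{-\alpha t}$ on $[0,T_*)$. In particular $T_*$ is not reached while $|\tilde z|\le A_0/2$. Finally, $z(0)-z^*(0)=\cZ(h-h^*)(0)=O(\ve)$.
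\end{proof}

By \eqref{eq:v} and the decay of $\J$, the influence of the remote past of $h$ on $u(x,t)$ tends to zero uniformly in $x$. An asymptotically stable equilibrium or cycle of $V$ near the origin therefore gives a stable solution of \eqref{eq:nfe}. Instability carries over by (i).

\subsection{Normal form}

Put $X_s=1-e^{-i\omega(\tau+s)}$ and
\begin{gather}
W_j=\int_0^\infty e^{-s}X_s|X_s|^j\,ds-X_0|X_0|^j\qquad(j=1,2),\notag\\
\Gamma_1=-\frac{4\,\J(0)}{3\pi\gamma}\,b\,W_1,\qquad \Gamma_2=-\frac{\J(0)}{4\gamma}\,b\,W_2 .\label{eq:Gamma}
\end{gather}
The relevant scales at amplitude $A$ are
\[
w(A)=\begin{cases}A,&d=1,\\A^2\log(1/A),&d=2,\\A^2,&d\ge3,\end{cases}\qquad M=M(A)=|\mu|+\kappa\,w(A)+A^2 .
\]
We write $\Lip_A$ for the Lipschitz constant on $\{|Z|\le A\}$.

\begin{theorem}[Normal form]\label{th:nf}
Near the origin, an $\mathbf O(d)$-equivariant $C^{1,1}$ change of variables $z=Z+O(|Z|^2)$ transforms $\dot z=V(z)$ into
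\begin{equation}\label{eq:nf}
\dot Z=\lambda Z+\mathcal C(Z)+R(Z)+
\begin{cases}
\kappa\,\Gamma_1\,|Z|\,Z,&d=1,\\[2pt]
\kappa\,\Gamma_2\log(1/|Z|)\,\Pi(Z^2\bar Z),&d=2,\\[2pt]
0,&d\ge3.
\end{cases}
\end{equation}
Here $\mathcal C$ is a homogeneous cubic polynomial, continuous in $p$, with $\mathcal C(e^{i\vartheta}Z)=e^{i\vartheta}\mathcal C(Z)$. The remainder satisfies $R(0)=0$ and $\Lip_AR=o(M(A))$ as $(A,p)\to(0,p_0)$.
\end{theorem}

The case $\kappa_0=0$ is included. We prove the theorem by evaluating $G$ on an explicit approximate solution, and comparing that solution with the fixed point \eqref{eq:fix}.

Let $Q(Z)\in C(\Sp)$ be the value at $t=0$, for $h=\re(Ze^{i\omega t})$, of
\[
\tfrac12Y''(0)\xi^2+\int_0^\infty\!\!\int_\Sp e^{-s}\Big[P_{\xi\eta}\,\xi\eta_0+\tfrac12P_{\eta\eta}\,\eta_0^2-\tfrac12\kappa m\,P_\eta\,(\xi+\eta_0)\,\partial_t\eta_0\Big]d\psi\,ds .
\]
The function $g_Z(t)=Q(Ze^{i\omega t})$ contains only the frequencies $0$ and $\pm2\omega$. So there is a unique real-quadratic map $T_2:E\to E$ with
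\begin{equation}\label{eq:hom}
DT_2(Z)[i\omega Z]-i\omega T_2(Z)=2b\,\Pi Q(Z).
\end{equation}
Our approximate solution is
\[
z_Z(t)=Ze^{i\omega t}+T_2(Ze^{i\omega t}),\qquad h_Z=\re z_Z+\cS g_Z .
\]
It satisfies $\dot z_Z=i\omega z_Z+2b\,\Pi g_Z$. The function $h_Z$ is a real polynomial in $Ze^{i\omega t}$, with coefficients in $C(\Sp)$ that are continuous in $p$.

Two elementary facts will be used. Let $\partial$ denote the derivative along a unit-speed line in $E$, and let $h=h_Z+k$, where $k$ is fixed and $C^1$ in time. First, differentiating \eqref{eq:eta} gives
\begin{equation}\label{eq:deta}
\partial\eta=(\partial h_Z)(\psi,t^*)-\kappa\,h_t(\psi,t^*)\,\nabla\Delta\cdot(\partial\xi,\partial\eta),\qquad t^*=t'-\kappa\Delta .
\end{equation}
For $m=0$ we have $\Delta=|\xi-\eta|$. Then \eqref{eq:deta} holds almost everywhere on the line, with the convention $\operatorname{sign}0=0$, because the derivative of a Lipschitz function vanishes almost everywhere on its zero set.

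Second, put $\zeta=\re(Z(\vp)X_s)$. For $d=1$, this function of $s$ is a constant plus a sinusoid of amplitude $|Z|$. Hence, for every interval $\Omega$ of length one,
\begin{equation}\label{eq:sub}
\operatorname{meas}\{s\in\Omega:\ |\zeta|\le\ve\}\le C(\ve/|Z|)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:exp}
Let $\rho(Z)=G(h_Z)(\cdot,0)-Q(Z)$. Then $\rho=\kappa\Sigma+\rho_3+\rho_4$, where $\rho_3$ is an equivariant homogeneous cubic polynomial, continuous in $p$, and $\Lip_A\rho_4=o(M)$. For $d\ge3$, $\Sigma=0$. For $d=1,2$,
\begin{equation}\label{eq:Sigma}
\Sigma(Z)=-\frac{\J(0)\,L_d}{(d+1)\gamma}\Big[\int_0^\infty e^{-s}\zeta|\zeta|^d\,ds-\zeta|\zeta|^d\big|_{s=0}\Big],\qquad L_1=1,\quad L_2=\log\frac1{|Z|}.
\end{equation}
In particular $\Lip_A\rho\le CM$.
\end{lemma}

\begin{proof}
Take $h=h_Z$ and $t=0$. The terms $Y(\xi)$ and $P(\xi,\eta_0)-P_\eta\eta_0$ are smooth in $Z$, uniformly in the other variables. They give the first three terms of $Q$, a cubic polynomial, and a remainder with gradient $O(|Z|^3)$. It remains to study
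\[
\Psi(Z)=P(\xi,\eta)-P(\xi,\eta_0).
\]
By \eqref{eq:eta} and \eqref{eq:deta}, for all $m$,
\begin{equation}\label{eq:near}
\eta-\eta_0=O(\kappa|Z|^2),\qquad \partial(\eta-\eta_0)=O(\kappa|Z|),\qquad \partial\Psi=O(\kappa|Z|).
\end{equation}

For $m>0$ and small $|Z|\le m$, rescale $(Z,\xi,\eta)=m(\tilde Z,\tilde\xi,\tilde\eta)$. Then
\[
\Delta/m=\big((\tilde\xi-\tilde\eta)^2+(a+m\tilde\xi)(a+m\tilde\eta)\big)^{1/2}-a
\]
and $h_{m\tilde Z}/m$ are smooth, with bounds independent of $m$. The implicit function theorem, applied to \eqref{eq:eta}, shows that $\eta-\eta_0$ is $\kappa m^2$ times a function of $\tilde Z$ with uniformly bounded derivatives. The same then holds for $\Psi$. Let $\Psi_2,\Psi_3$ be the Taylor terms of $\Psi$ of degrees two and three. Their coefficients are $O(\kappa)$ and $O(\kappa/m)$ respectively, and
\begin{equation}\label{eq:far}
\partial(\Psi-\Psi_2-\Psi_3)=O(\kappa|Z|^3/m^2)\qquad\text{for }|Z|\le m .
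\end{equation}
Up to second order,
\begin{equation}\label{eq:Delta}
\Delta=\frac m2(\xi+\eta)+\Big(1-\frac{m^2}4\Big)\frac{(\xi-\eta)^2}{2am}+\cdots,
\end{equation}
so $\Psi_2$ gives the last term of $Q$.

\emph{Case $d\ge3$.} The function $1/m$ is integrable on $\Sp$, and we include the integral of $\Psi_3$ in $\rho_3$. Using \eqref{eq:near} for $m<|Z|$ and \eqref{eq:far} for $m\ge|Z|$, we get
\[
\int_\Sp|\partial(\Psi-\Psi_2-\Psi_3)|\,d\psi\le C\int_0^{|Z|}\Big(|Z|+\frac{|Z|^2}m\Big)m^{d-2}dm+C|Z|^3\int_{|Z|}^2m^{d-4}dm .
\]
This is $O(|Z|^3\log(1/|Z|))$, which suffices.

\emph{Case $d=2$.} The same splitting gives
\[
\int_\Sp\partial(\Psi-\Psi_2)\,d\psi=\int_{m>|Z|}\partial\Psi_3\,d\psi+O(\kappa|Z|^2).
\]
By \eqref{eq:Delta}, the only part of $\Psi_3$ whose coefficients are not $O(\kappa)$ is $-\kappa P_\eta\,\partial_t\eta_0\,(\xi-\eta_0)^2/(2am)$, evaluated on $\re(Ze^{i\omega t})$. The latter function is smooth in $\psi$ and $t$. So we may replace $\psi$ by $\vp$, $t'$ by $-s-\tau$ and $\J(am)$ by $\J(0)$, each replacement producing a factor $O(m)$. This gives
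\[
\Psi_3=-\frac{\kappa\J(0)}{2\gamma m}\,\zeta^2\partial_s\zeta+\big(\text{a cubic polynomial with coefficients }O(\kappa)\big).
\]
Now $\int_{m>|Z|}d\psi/m=2L_2+O(1)$ and $\partial L_2=O(1/|Z|)$. Hence the integral of $e^{-s}(\Psi-\Psi_2)$ equals
\begin{equation}\label{eq:sing}
-\frac{\kappa\J(0)}\gamma\,L_d\int_0^\infty e^{-s}|\zeta|^d\,\partial_s\zeta\,ds,
\end{equation}
with $d=2$, up to a function with $\Lip_A=O(\kappa A^2)=o(M)$.

\emph{Case $d=1$.} The term $\psi=-\vp$ is smooth. For $\psi=\vp$ we have $m=0$, $P_\eta=\J(0)/\gamma$ and $\xi-\eta=\zeta+O(|Z|^2)$. If $|\zeta|>C|Z|^2$, then $\xi-\eta$ has the sign of $\zeta$, and \eqref{eq:deta} and \eqref{eq:near} give
\[
\partial\Psi=-\kappa P_\eta\,\partial\big(|\zeta|\partial_s\zeta\big)+O(\kappa|Z|^2).
\]
For the other values of $s$, the error in this formula is $O(\kappa|Z|)$. By \eqref{eq:sub} we obtain \eqref{eq:sing} with $d=1$, up to a function with $\Lip_A=O(\kappa A^{3/2})=o(M)$.

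An integration by parts turns \eqref{eq:sing} into $\kappa\Sigma$.
\end{proof}

The next lemma replaces a bound on the second derivative of $G$.

\begin{lemma}\label{lem:D}
Let $\cD(Z,k)=G(h_Z+k)-G(h_Z)$. If $A$ and $\|k\|_0$ are small, $|Z|,|Z'|\le A$ and $0\le\beta\le\frac12$, then
\[
|\cD(Z,k)-\cD(Z',k)|_\beta\le C\big(A^{-1/2}\|k\|_\beta+A^{1/2}M\big)|Z-Z'| .
\]
\end{lemma}

\begin{proof}
By one-sided mollification in time and Lemma~\ref{lem:G}, we may assume that $k$ is $C^1$ in time. We bound $\partial\cD$ by comparing \eqref{eq:deta} for $h_Z+k$ with \eqref{eq:deta} for $h_Z$, whose quantities we mark with a tilde. Put $L=\|k\|_\beta e^{\beta(s-t)}$. The quantities $\xi$, $\eta$, $t^*$ and $h_t(\psi,t^*)$ differ by $O(L)$ in the two cases, while $\partial\xi$ and $\partial\eta_0$ are the same. Therefore
\[
|\partial\cD(\vp,t)|\le C\int_0^\infty\!\!\int_\Sp e^{-s}\Big(L+\kappa|Z|\,\big|\nabla\Delta(\xi,\eta)-\nabla\Delta(\tilde\xi,\tilde\eta)\big|\Big)d\psi\,ds .
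\]
For $m>0$ the difference of gradients is at most $C\min(1,L/m)\le C(L/m)^{1/2}$, and $m^{-1/2}$ is integrable on $\{m>0\}$. This contributes $C\kappa A\|k\|_\beta^{1/2}$ to $|\partial\cD|_\beta$.

For $d=1$ and $m=0$ the difference is bounded, and it vanishes unless $|\tilde\xi-\tilde\eta|\le CL$. That inequality implies $|\re(Z(\vp)e^{i\omega t}X_s)|\le C(L+|Z|^2)$. By \eqref{eq:sub}, applied on successive unit intervals, the contribution is at most $C\kappa(A\|k\|_\beta)^{1/2}+C\kappa A^{3/2}$.

In all cases $|\partial\cD|_\beta\le C\big(\|k\|_\beta+(M\|k\|_\beta)^{1/2}+A^{1/2}M\big)$. The arithmetic--geometric mean inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nf}]
\emph{Step 1: comparison with the fixed point.} For $|Z|\le A$, let $(z,g,h)$ be the fixed point \eqref{eq:fix} with $z_0=Z+T_2(Z)$. Put $k_Z=h-h_Z$ and $\hat g=g-g_Z$. Then
\begin{align}
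\hat g&=\cD(Z,k_Z)+\rho(Ze^{i\omega t}),\label{eq:ghat}\\
k_Z&=\re\int_0^te^{\lambda(t-s)}\big(2b\,\Pi\hat g+\mu z_Z\big)ds+\cS\hat g+\re(\chi(z)-z).\label{eq:k}
\end{align}
We have $\|k_Z\|_0\le C\delta$ for small $A$, and $\|k_Z\|_\alpha\le CA$ by \eqref{eq:apriori}.

By \eqref{eq:apriori}, $\chi(z(t))-z(t)$ vanishes unless $CAe^{-\alpha t}\ge\delta$, and in that case $1\le C_\delta A^2e^{-2\alpha t}$. Hence $\|\chi(z)-z\|_{3\alpha}\le C_\delta A^3$, and this term is $C_\delta A^2$-Lipschitz in $Z$ for $|\cdot|_{3\alpha}$. By Lemma~\ref{lem:exp}, $\|\rho(Ze^{i\omega t})\|_0\le CAM$.

Shifting $\cD(Z,k)$ in time amounts to shifting $k$ and multiplying $Z$ by a phase. Lemmas~\ref{lem:G} and~\ref{lem:D} therefore give
\[
\|\cD(Z,k_Z)\|_{3\alpha}\le C(\delta+A^{1/2})\|k_Z\|_{3\alpha}+CA^{3/2}M .
\]
We insert these bounds in \eqref{eq:ghat} and \eqref{eq:k}. The constant multiplying $\delta+A^{1/2}$ is independent of $\delta$. So, with $\delta$ fixed small enough, we obtain
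\[
\|k_Z\|_{3\alpha}\le CAM .
\]
The Lipschitz constant in Lemma~\ref{lem:D}, for $k=k_Z$ and $\beta=3\alpha$, is then $O(A^{1/2}M)$. Subtracting \eqref{eq:ghat} and \eqref{eq:k} for two values $Z,Z'$, we find
\[
|k_Z-k_{Z'}|_{3\alpha}\le C\delta\,|k_Z-k_{Z'}|_{3\alpha}+C_\delta M|Z-Z'|,
\]
and the first term on the right is absorbed. We now apply Lemma~\ref{lem:G} with $(\beta,\beta')=(3\alpha,\alpha)$, and Lemma~\ref{lem:D} once more:
\[
|\cD(Z,k_Z)-\cD(Z',k_{Z'})|_{4\alpha}\le C(A+A^{1/2})M\,|Z-Z'| .
\]
At $t=0$, this says that $\hat g(\cdot,0)-\rho(Z)$ has $\Lip_A=o(M)$.

\emph{Step 2: the quadratic terms.} Substitute $z=Z+T_2(Z)$ in $\dot z=V(z)$. By \eqref{eq:hom} and $DT_2(Z)[Z]=2T_2(Z)$,
\[
\dot Z=\lambda Z+(1+DT_2(Z))^{-1}\big[2b\,\Pi\hat g(\cdot,0)-\mu T_2(Z)\big]=\lambda Z+N(Z)+R_1(Z),
\]
where $N=2b\,\Pi(\kappa\Sigma+\rho_3)$ and $\Lip_AR_1=o(M)$.

\emph{Step 3: averaging.} The function $\zeta\mapsto\zeta|\zeta|$ is $C^{1,1}$. So \eqref{eq:Sigma} gives $\Lip_AN\le CM$ and $\Lip_ADN\le CM/A$ in every dimension. The same bounds hold for
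\[
\langle N\rangle(Z)=\frac1{2\pi}\int_0^{2\pi}e^{-i\vartheta}N(e^{i\vartheta}Z)\,d\vartheta,\qquad
T_3(Z)=\frac1{2\pi\omega}\int_0^{2\pi}(\vartheta-\pi)e^{-i\vartheta}N(e^{i\vartheta}Z)\,d\vartheta .
\]
An integration by parts gives $DT_3(Z)[i\omega Z]-i\omega T_3=N-\langle N\rangle$. Hence $Z_{\rm new}=Z-T_3(Z)$ satisfies
\[
\dot Z_{\rm new}=\lambda Z_{\rm new}+\langle N\rangle(Z)+R_1+\mu T_3-DT_3[\mu Z+N+R_1].
\]
The last two terms, and the difference $\langle N\rangle(Z)-\langle N\rangle(Z_{\rm new})$, have $\Lip_A=O(M^2)$.

It remains to compute $\langle N\rangle$. We let $\mathcal C$ be the average of $2b\,\Pi\rho_3$. For $X\in\mathbb C$,
\[
\frac1{2\pi}\int_0^{2\pi}e^{-i\vartheta}\re(Xe^{i\vartheta})\,|\re(Xe^{i\vartheta})|^j\,d\vartheta=X|X|^j\,\frac1{2\pi}\int_0^{2\pi}|\cos\vartheta|^{j+2}d\vartheta .
\]
The last mean equals $4/(3\pi)$ for $j=1$ and $3/8$ for $j=2$. Taking $X=Z(\vp)X_s$ in \eqref{eq:Sigma} yields \eqref{eq:Gamma} and \eqref{eq:nf}. Every step commutes with $\mathbf O(d)$.
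\end{proof}

\subsection{Breathers in general dimensions and one-dimensional sloshers}

Suppose that $n=0$ or $d=1$. Then $E\simeq\mathbb C$ and $\mathcal C(Z)=B|Z|^2Z$ for some $B\in\mathbb C$. Define, at $p_0$,
\[
\ell=\begin{cases}\kappa_0\re\Gamma_d,&\text{if }d\le2\text{ and }\kappa_0>0,\\ \re B,&\text{otherwise.}\end{cases}
\]
The bifurcation is called supercritical if $\ell<0$ and subcritical if $\ell>0$.

\begin{theorem}[Onset law]\label{th:onset}
Assume that $n=0$ or $d=1$, and that $\ell\ne0$. Let $\kappa=\kappa_0$ and let $\tau$ be close to $\tau_0$. The pulse is stable if $\mu<0$ and unstable if $\mu>0$. If $\mu\ell\ge0$, there is no small periodic solution. If $\mu\ell<0$, there is exactly one up to time shifts; it is stable if $\ell<0$ and unstable if $\ell>0$. As $\tau\to\tau_0$, its period tends to $2\pi/\omega_0$ and
\[
\max|h|\ \sim\ \begin{cases}
|\mu/\ell|,&d=1,\ c<\infty,\\[4pt]
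\Big(\dfrac{2\,|\mu/\ell|}{\log(1/|\mu|)}\Big)^{1/2},&d=2,\ c<\infty,\\[10pt]
|\mu/\ell|^{1/2},&d\ge3\ \text{ or }\ c=\infty .
\end{cases}
\]
\end{theorem}

\begin{proof}
If $\kappa_0=0$, read $w(A)=A^2$ in this proof. Then $M\asymp|\mu|+w$ in all cases. With $Z=e^{x+i\vartheta}$, equation \eqref{eq:nf} becomes
\[
\dot x=\mu+\ell\,w(e^x)+o(M),\qquad \dot\vartheta=\omega+O(M),
\]
where $M=M(e^x)$. The error terms have local Lipschitz constants in $x$ of the same orders. The statements about the pulse follow.

At the extrema of $x$ on a cycle, $\mu+\ell w=o(|\mu|+w)$. So $\mu\ell<0$, the cycle lies in the annulus $\frac12|\mu|\le|\ell|w\le2|\mu|$, and $w\sim|\mu/\ell|$ on it as $\tau\to\tau_0$.

If $\mu\ell<0$, then $\dot x$ has opposite signs on the two boundary circles of this annulus, so a cycle exists. In the annulus, for almost every $x$,
\[
\partial_x\Big(\frac{dx}{d\vartheta}\Big)=\frac\ell\omega\,e^xw'(e^x)+o(\mu).
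\]
This has the sign of $\ell$ and modulus at least $|\mu|/C$. The cycle is therefore unique. It attracts if $\ell<0$ and repels if $\ell>0$. We conclude by Theorem~\ref{th:red} and $h=\re Z+O(|Z|^2)$.
\end{proof}

\subsection{Two-dimensional sloshers}

For $d=2$ and $n\ge1$, identify $\vp$ with an angle and write $Z=Z_1e^{in\vp}+Z_2e^{-in\vp}$. Then
\[
\Pi(Z^2\bar Z)=(|Z_1|^2+2|Z_2|^2)Z_1e^{in\vp}+(|Z_2|^2+2|Z_1|^2)Z_2e^{-in\vp}.
\]
In a smooth problem, the choice between rotating and standing waves depends on two independent cubic coefficients \cite{GS}. Here the logarithm fixes the ratio of the leading coefficients, for every kernel and every input.

\begin{theorem}\label{th:slosh}
Let $d=2$, $n\ge1$, $\kappa=\kappa_0>0$ and $\ell=\kappa_0\re\Gamma_2(p_0)\ne0$. For $\tau$ close to $\tau_0$ with $\mu\ell<0$, equation \eqref{eq:nfe} has
\begin{enumerate}
\item[(i)] a rigidly rotating solution, and its mirror image, with $w(|Z|)\sim|\mu/\ell|$; these are stable if $\ell<0$ and unstable if $\ell>0$;
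\item[(ii)] a reflection-symmetric periodic solution (a standing wave), with $w(|Z|)\sim\frac23|\mu/\ell|$; it is unstable for both signs of $\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\kappa_0>0$, the term $\mathcal C$ can be included in $R$. We work where $w(|Z|)\asymp|\mu|$, so that $M\asymp|\mu|$.

(i) The variables $x=\log|Z_1|$ and $q=Z_2/\bar Z_1$ parametrize the rotation orbits in $\{Z_1\ne0\}$, so they satisfy a closed system:
\begin{align*}
\dot x&=\mu+\ell L_2e^{2x}(1+2|q|^2)+o(\mu),\\
\dot q&=q\big[2i\omega+\kappa L_2e^{2x}\big(\Gamma_2(2+|q|^2)-\bar\Gamma_2(1+2|q|^2)\big)\big]+o(\mu).
\end{align*}
Here $L_2=-x-\frac12\log(1+|q|^2)$, and the errors are $o(\mu)$ in Lipschitz norm. Define $x_*$ by $\ell w(e^{x_*})=-\mu$. On a ball of small fixed radius about $(x_*,0)$, the vector field is
\[
\big(-2\mu(x-x_*),\ (-\mu+i\omega')q\big),\qquad\omega'\in\R,
\]
plus a term which is $o(\mu)$ at the center and has Lipschitz constant at most $|\mu|/2$. The linear part is normal, and its inverse has norm at most $1/|\mu|$. By contraction there is a unique equilibrium, at distance $o(1)$ from the center. It attracts exponentially if $\mu>0$ and repels if $\mu<0$. By equivariance it gives a rigidly rotating solution, on which $\arg Z_1$ advances at the rate $\omega+o(1)$.

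(ii) The plane $Z_1=Z_2$ is fixed by a reflection, so it is invariant. On it $\Pi(Z^2\bar Z)=\frac32|Z|^2Z$. The proof of Theorem~\ref{th:onset} gives a unique cycle in this plane, which is unstable if $\ell>0$.

Now let $\ell<0$, and put $x=\log|Z|$ and $y=\log|Z_2/Z_1|$. The set $\{y=0\}$ is the union of the rotations of the plane above, so $\dot y$ vanishes there. In the box $\frac12\mu\le|\ell|w(e^x)\le2\mu$, $|y|\le1$, we therefore have
\[
\dot x=\mu+\ell w(e^x)\Big(1+\frac1{2\cosh^2y}\Big)+o(\mu),\qquad \dot y=|\ell|\,w(e^x)\tanh y+o(\mu)|y| .
\]
Trajectories starting with $y>0$ leave the box through $y=1$, after a time that tends to infinity as $y(0)\to0$. A limit of their exit points has a backward trajectory which stays in the box, and along which $y\to0$. Its limit set is an invariant subset of the box contained in $\{y=0\}$. Such a set consists of rotations of the cycle. Hence the standing wave is unstable.
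\end{proof}

\subsection{Fast propagation: direction of the bifurcation and bistability}

At $\kappa=0$ we have $K_n(\sigma)=\Phi e^{-\sigma\tau}/(1+\sigma)$ with $\Phi$ real. This determines the sign of the new coefficients.

\begin{lemma}\label{lem:sign}
If (H) holds with $K_n$ of this form, then at $p_0$ we have $\partial_\tau\mu>0$ and $\re(bW_j)>0$ for $j=1,2$.
\end{lemma}

\begin{proof}
We have $1/b=\tau+1/(1+i\omega)$. Hence $\re b>0$, $\im b>0$ and $\partial_\tau\mu=\omega\im b>0$. Since $|\Phi|=|1+i\omega|>1$ and there is no positive root, $\Phi<-1$. As $\tau$ increases, roots cross the imaginary axis only at $\pm i\omega$, and only to the right. So $\tau_0$ is the first crossing:
\[
\omega\tau=\pi-\vartheta,\qquad\vartheta=\arctan\omega\in(0,\pi/2).
\]
It suffices to prove that $\re W_j>0>\im W_j$.

The number $\int_0^\infty e^{-s}X_s\,ds-X_0=i\omega/\Phi$ is purely imaginary, and $2\re X_s=|X_s|^2$. Hence $\int_0^\infty e^{-s}|X_s|^2ds=|X_0|^2$. By Jensen's inequality,
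\[
2\re W_j=\int_0^\infty e^{-s}|X_s|^{j+2}ds-|X_0|^{j+2}>0 .
\]

Next, put $\Theta(x)=\sin x\,|\cos(x/2)|^j$. Since $X_s=1+e^{-i(\omega s-\vartheta)}$,
\[
-2^{-j}\im W_j=\Theta(\vartheta)+\int_0^\infty e^{-s}\,\Theta(\omega s-\vartheta)\,ds .
\]
The function $\Theta$ is odd, $2\pi$-periodic and positive on $(0,\pi)$, and the weight $e^{-s}$ decreases. So the integral over $s>\vartheta/\omega$ is positive. The integral over $s<\vartheta/\omega$ is at least $-(1-e^{-\vartheta/\omega})\sin\vartheta$. Also $\Theta(\vartheta)\ge\frac12(1+\cos\vartheta)\sin\vartheta$. It remains to check that
\[
1-e^{-\vartheta\cot\vartheta}\le\tfrac12(1+\cos\vartheta).
\]
We have $\vartheta\cot\vartheta\le\min(1,\frac\pi2\cos\vartheta)$. If $\cos\vartheta\ge\frac13$, the left side is at most $1-e^{-1}<\frac23$. Otherwise it is at most $1-e^{-\pi/6}<\frac12$.
\end{proof}

\begin{theorem}[Direction]\label{th:sign}
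Assume (H) at $(\tau_0,0)$. Then (H) holds along a curve $\tau=\tau_H(\kappa)$ issued from this point, and the following holds on that curve for every sufficiently large finite $c$.
\begin{enumerate}
\item[(i)] If $d\le2$, the bifurcation of Theorem~\ref{th:onset} or~\ref{th:slosh} is subcritical when $\J(0)<0$ and supercritical when $\J(0)>0$.
\item[(ii)] If $d\ge3$, $n=0$ and $\re B(\tau_0,0)\ne0$, it has the same direction as for $c=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The curve $\{\mu=0\}$ exists because $\partial_\tau\mu>0$. The other roots stay in $\re\sigma<-\nu$, as in Lemma~\ref{lem:lin}. If $\J(0)\ne0$, then Lemma~\ref{lem:sign}, \eqref{eq:Gamma} and continuity show that $\re\Gamma_1$ and $\re\Gamma_2$ have the sign of $-\J(0)$ near $(\tau_0,0)$. This gives (i). The continuity of $B$ gives (ii).
\end{proof}

For $d\le2$, an arbitrarily small propagation delay can thus reverse the bifurcation. It does so in a range of amplitudes that shrinks as $c\to\infty$. Theorem~\ref{th:nf} is uniform down to $\kappa=0$, so it also describes this range.

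\begin{theorem}[Bistability]\label{th:fold}
Let $d=1$, or $d=2$ and $n=0$. Assume (H) at $p_0=(\tau_0,0)$, with $\J(0)<0$ and $\re B<0$. Put $\ell_1=\re\Gamma_d(p_0)>0$ and $\ell_2=-\re B(p_0)>0$. For $\ve\in(0,1)$ let
\[
\mu_\pm=(1\pm\ve)\frac{\ell_1^2}{4\ell_2c^2}\quad(d=1),\qquad
\mu_\pm=\exp\Big(-(1\mp\ve)\frac{2\ell_2c}{\ell_1}\Big)\quad(d=2).
\]
If $\ve_0$ is small enough and $p$ is close enough to $p_0$, with $c<\infty$, then:
\begin{enumerate}
\item[(i)] for $\mu<-\mu_+$ there is no small periodic solution;
\item[(ii)] for $-\mu_-<\mu<0$ the pulse is stable and there are at least two small periodic orbits. For one of them, every admissible history uniformly close to its own yields a solution converging to a periodic orbit.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A=|Z|$ and $\ve'>0$. For $(A,p)$ near $(0,p_0)$ and $\mu<0$, Theorem~\ref{th:nf} gives $F_-\le\dot A/A\le F_+$, where
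\[
F_\pm(A)=-(1\mp\ve')|\mu|+\kappa(\ell_1\pm\ve')\,w(A)-(\ell_2\mp\ve')A^2 .
\]
For $x,y>0$, the maximum of $xw(A)-yA^2$ is $x^2/(4y)$ if $d=1$, and $\frac x{2e}e^{-2y/x}$ if $d=2$. It is attained at a point that tends to zero with $x$. Choose $\ve'$ small in terms of $\ve$, and then $\ve_0$ and $\kappa$ small.

In case (i), $F_+<0$ everywhere, so there is no cycle. In case (ii), $F_-(A_*)>0$ at a point $A_*$ that tends to zero with $\kappa$. Also $F_+<0$ near $A=0$, and at a fixed radius $A_1\ll\ve_0$. The angle of $Z$ increases, so each of the regions $0<A<A_*$ and $A_*<A<A_1$ contains a cycle. The second region is positively invariant, and by the Poincar\'e--Bendixson theorem all its trajectories converge to cycles. Theorem~\ref{th:red} concludes the proof.
\end{proof}

These hypotheses can be met. Take $\J<0$ everywhere and $\kappa=0$. Then $K_0(0)<0$ and $\sup_{j\ge1}|K_j(0)|<|K_0(0)|$. The profile $\U$ can be prescribed by the choice of $\I$. If $\gamma$ is chosen so that $K_0(0)$ is slightly below $-1$, then (H) holds with $n=0$ at the first critical delay, in any dimension. Changing $\U'''(a)$ alone adds $b/(8\gamma)$ times that change to $B$. Since $\re b>0$, both signs of $\re B$ occur.

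\section{Pulsatile fronts in one-dimensional neural fields}\label{sec:fronts}

For fronts, no restriction on the speed is needed. Let $d=1$ and allow the input $\I(x)$ to be any smooth function that is bounded with its derivatives. Suppose that
\[
\mathcal V(x)=\int_x^\infty\J(|y|)\,dy+\I(x)
\]
is above $\theta$ for $x<0$, below $\theta$ for $x>0$, and bounded away from $\theta$ at infinity, with $\gamma=-\mathcal V'(0)>0$. The dispersion relationship is $(1+\sigma)e^{\sigma\tau}=\J(0)/\gamma$. As observed in \cite{FT}, it does not contain $c$. The front loses stability through a Hopf instability exactly when $\J(0)<-\gamma$, at
\[
\omega_0=\sqrt{\J(0)^2/\gamma^2-1},\qquad\tau_0=(\pi-\arctan\omega_0)/\omega_0 .
\]

\begin{theorem}\label{th:front}
Assume $\J(0)<-\gamma$. For every finite $c>0$, the bifurcation at $\tau_0$ is subcritical. For $\tau$ close to $\tau_0$, there is no small periodic solution if $\tau\ge\tau_0$, and exactly one up to time shifts if $\tau<\tau_0$. It is unstable, and as $\tau\uparrow\tau_0$ the position $h(t)$ of the front satisfies
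\[
\max|h|\sim\frac{c\,\omega_0\im b}{\re\Gamma_1}\,(\tau_0-\tau).
\]
If $\re B<0$ at $c=\infty$, the conclusions of Theorem~\ref{th:fold} for $d=1$ hold as well.
\end{theorem}

\begin{proof}
The active region is $(-\infty,h(t))$, and \eqref{eq:v} holds with $n_h=\int_0^\eta\J(|x-y|)dy$. We obtain \eqref{eq:int} with $\Sp$ reduced to one point, $m=0$, $D=|\xi-\eta|$, and $\mathcal V(\xi)$ in place of $\U(a+\xi)$. This is the one-dimensional equation of section~\ref{sec:pulses} without the smooth term $\psi=-\vp$, so all the proofs apply. For every $\kappa\ge0$, hypothesis (H) holds at $(\tau_0,\kappa)$, with a symbol of the form required in Lemma~\ref{lem:sign}. Hence $\ell=\kappa\re\Gamma_1>0$ for $\kappa>0$, and $\mu\sim\omega_0(\im b)(\tau-\tau_0)$.
\end{proof}

For the logistic input of \cite{FT} one has $\I''(0)=0$. At $\kappa=0$ there is then no quadratic term, and the cubic part of $G$ is
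\[
\frac1{6\gamma}\Big(\I'''(0)\,\xi^3-\J''(0)\int_0^\infty e^{-s}(\xi-\eta_0)^3ds\Big).
\]
Averaging gives
\[
B=\frac b{8\gamma}\Big(\I'''(0)-\J''(0)\int_0^\infty e^{-s}X_s|X_s|^2ds\Big).
\]
The monotone front simulated in \cite{FT} has, in the notation of that paper, $w_e=1.7$, $w_i=1.2$, $\sigma_e=4$, $\sigma_i=2$, $I_0=0.7$ and input stiffness $-8\J(0)$. For these values $\J(0)/\gamma=-5/2$, and evaluating the formula gives $\re B\approx-1.66$. This front therefore bifurcates supercritically at $c=\infty$ and subcritically at every finite speed, although its spectrum is the same in all cases.

\section{Steep smooth firing rates}\label{sec:smooth}

With a smooth firing rate the normal form is cubic. We now show that the propagation term survives as the divergent part of the cubic coefficient. Let $F$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. In \eqref{eq:nfe}, replace $f$ by $f_\ve(u)=F((u-\theta)/\ve)$. Near the pulse only a bounded region fires, so we restrict the equation to a fixed large ball. It is then a smooth delay equation of the type studied in \cite{vG}.

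\begin{theorem}\label{th:smooth}
Assume (H), with $n=0$ or $d=1$, and $\partial_\tau\mu\ne0$ at $p_0$. Fix $\kappa=\kappa_0$. For small $\ve$ there are a stationary solution $\U_\ve\to\U$ and a delay $\tau_\ve\to\tau_0$ at which $\U_\ve$ has a simple pair of imaginary eigenvalues, the other eigenvalues having negative real part. Its cubic Hopf coefficient, normalized as in \eqref{eq:Be} below, satisfies
\[
B_\ve=\begin{cases}
\big(\kappa\Gamma_2+o(1)\big)\,\gamma\,\|F'\|_{L^2}^2\,\ve^{-1},&d=1,\\[2pt]
\big(\kappa\Gamma_2+o(1)\big)\log(1/\ve),&d=2,\\[2pt]
O(1),&d\ge3,
\end{cases}
\]
with $\Gamma_2$ given by \eqref{eq:Gamma} at $p_0$. In particular, at each fixed large finite $c$, the direction stated in Theorem~\ref{th:sign}(i) also holds for these modes with the firing rate $f_\ve$, once $\ve$ is small.
\end{theorem}

\begin{proof}
\emph{The Hopf point.} Let $\mathcal M(|x|,r)=\int_{|y|<r}\J(|x-y|)dy$. We seek radii $a_\ve\in C[-1,1]$ such that
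\[
\U_\ve(r):=\int_{-1}^1\mathcal M(r,a_\ve(\xi))F'(\xi)\,d\xi+\I(r)\quad\text{satisfies}\quad\U_\ve(a_\ve(\xi))=\theta+\ve\xi .
\]
At $\ve=0$ the constant $a$ is a solution. The linearization there is $k\mapsto-\gamma\big(k-K_0(0)\int kF'\big)$, which is invertible by (H). The implicit function theorem gives $a_\ve=a+O(\ve)$, so $\U_\ve\to\U$ with all derivatives. The set $\{\U_\ve>\theta+\ve\xi\}$ is then the ball of radius $a_\ve(\xi)$, and so $\U_\ve$ is stationary.

Write $f',f'',f'''$ for the derivatives of $f_\ve$ evaluated at $\U_\ve$. They are supported in the layer $|\U_\ve-\theta|\le\ve$. Let $\cK_\sigma$ be the integral operator with kernel
\[
\cK_\sigma(x,y)=\J(|x-y|)\,e^{-\sigma(\tau+\kappa|x-y|)}/(1+\sigma).
\]
The eigenvalues $\sigma\ne-1$ are the points where $1-\cK_\sigma f'$ is not invertible on the layer. In the coordinates $y=a_\ve(\xi)\psi$,
\[
f'\,dy=F'(\xi)\,a_\ve^{d-1}\,|\U_\ve'|^{-1}\,d\xi\,d\psi .
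\]
So $\cK_\sigma f'$ converges, in operator norm on $C(\Sp\times[-1,1])$, to $\widehat K(\sigma)$ composed with the average against $F'd\xi$. The convergence is locally uniform in $(\sigma,\tau)$, and the operators are uniformly $O(|\sigma|^{-1})$ at infinity in $\re\sigma\ge-\nu$.

Analytic perturbation theory then gives a simple eigenvalue converging to $\lambda$, and no other in $\re\sigma\ge-\nu$ apart from its conjugate. The intermediate value theorem gives $\tau_\ve$; write $i\omega_\ve$ for the eigenvalue there. The eigenfunction $q=\cK_{i\omega_\ve}(f'q)$ can be normalized to converge uniformly on the layer to $1$ if $n=0$, and to $\operatorname{sign}x$ if $d=n=1$. The inverses of $1-\cK_\sigma f'$ at $\sigma=0$ and $2i\omega_\ve$ are uniformly bounded. Since the kernel is symmetric, the residue of the inverse at $i\omega_\ve$ has the form $k\mapsto b_\ve\,q\int f'qk\big/\!\int f'q^2$, and $b_\ve\to b$.

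\emph{The coefficient.} With the normalization $u-\U_\ve\approx\gamma\re(Zq)$, the classical formula for the cubic Hopf coefficient (see \cite[\S4]{vG}) reads
\begin{gather}
B_\ve=\frac{\gamma^2b_\ve}{8\int f'q^2}\int\Big[f'''q^3\bar q+f''\big(|q|^2h_{20}+2q^2h_{11}\big)\Big]dx,\label{eq:Be}\\
h_{20}=\cK_{2i\omega_\ve}(f'h_{20}+f''q^2),\qquad h_{11}=\cK_0(f'h_{11}+f''|q|^2).\notag
\end{gather}
The bifurcation is subcritical if $\re B_\ve>0$ and supercritical if $\re B_\ve<0$. Radial integration by parts gives $\int f''k=\int f'\,\mathcal Rk$ and $\int f'''k=\int f'\,\mathcal R^2k$, where
\[
\mathcal Rk=-r^{1-d}\partial_r\big(r^{d-1}k/\U_\ve'\big)=\big(\gamma^{-1}+o(1)\big)\partial_rk+O(|k|).
\]
The kernels are Lipschitz, and $\int f'$ has a positive limit. Hence $q$, $\partial_rq$, $h_{20}$ and $h_{11}$ are uniformly bounded.

To estimate one more derivative, we write
\[
\cK_\sigma(x,y)=-\kappa\J(0)\,\varpi(\sigma)\,|x-y|+(\text{a $C^2$ function}),\qquad\varpi(\sigma)=\frac{\sigma e^{-\sigma\tau}}{1+\sigma},
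\]
and put $\Lambda(x)=\int\partial_r^2|x-y|\,f'(y)\,dy$. For $d=1$, $\Lambda=2f'$. For $d\ge2$, with $x=r\vp$ and $y=r'\psi$,
\[
\partial_r^2|x-y|=\frac{r'^2m^2(1-m^2/4)}{\big((r-r')^2+rr'm^2\big)^{3/2}}\ge0,\qquad\partial_r\partial_{r'}|x-y|=-\frac r{r'}\,\partial_r^2|x-y| .
\]
The first expression is $O(1/m)$, so $\Lambda=O(1)$ for $d\ge3$. For $d=2$, its integral against $r'd\psi$ is $2\log(1/|r-r'|)+O(1)$. Since $|a_\ve(\xi)-a_\ve(\xi')|\asymp\ve|\xi-\xi'|$, we get $\Lambda\sim(2/\gamma)\log(1/\ve)$ uniformly on the layer.

We differentiate the equations for $q$, $h_{20}$ and $h_{11}$, after integrating the terms with $f''$ by parts. Up to errors $o(\Lambda)+O(1)$ on the layer, we obtain
\[
\partial_r^2q=-\kappa\J(0)\varpi(i\omega_0)\Lambda q,\qquad\partial_rh_{20}=\gamma^{-1}\kappa\J(0)\varpi(2i\omega_0)\Lambda q^2,\qquad\partial_rh_{11}=0 .
\]
Expanding $X_s|X_s|^2$ in exponentials gives $W_2=3\varpi(i\omega_0)+\varpi(-i\omega_0)-\varpi(2i\omega_0)$. Since $q^2$ and $|q|^2$ tend to $1$ on the layer, \eqref{eq:Be} becomes
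\[
B_\ve=\Big(-\frac{\kappa\J(0)\,b\,W_2}8+o(1)\Big)\frac{\int f'\Lambda}{\int f'}+O(1)=\big(\kappa\Gamma_2+o(1)\big)\frac{\gamma\int f'\Lambda}{2\int f'}+O(1).
\]
For $d=1$ we have $\int f'\Lambda/\!\int f'\sim2\|F'\|_{L^2}^2/\ve$. This proves the three estimates. The last statement follows from the sign of $\re\Gamma_2$ obtained in the proof of Theorem~\ref{th:sign}.
\end{proof}

\section{Discussion}

Under hypothesis (H), we have carried out the normal form reduction proposed in \cite{FT}. That paper argued from linear theory that the dimension of a neural field should be taken seriously. The nonlinear theory singles out dimension two, the dimension of the cortical sheet. Above it, finite propagation speed only modifies a cubic coefficient. At and below it, the travel time between neighboring points of a moving interface controls the onset whenever $\re\Gamma_d\ne0$.

Two consequences concern modeling. First, neglecting a small propagation delay predicts the threshold accurately, but for $d\le2$ it can predict the wrong direction of bifurcation. The resulting window of bistability has width of order $c^{-2}$ on the line and is exponentially small in the plane, so at large speeds it is easy to miss in simulations. Second, when $d\le2$ and $\kappa\re\Gamma_2\ne0$, the first Lyapunov coefficient of the smooth theory has no finite high-gain limit.

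Several cases are not covered. For pulses at moderate speed, \eqref{eq:Gamma} decides the direction, but we have not proved a general sign rule. For nonradial modes in dimension $d\ge3$, we obtain the cubic normal form without classifying its solutions. We have also left aside zero synaptic delay, kernels with a corner at the origin, and fronts with several threshold crossings. Finally, the transverse instabilities of planar fronts found in \cite{FT} involve continuous spectrum, and call for a modulation equation rather than a finite-dimensional reduction.

\begin{thebibliography}{99}

\bibitem{amari} S.~Amari, \emph{Dynamics of pattern formation in lateral-inhibition type neural fields}, Biol. Cybern., 27 (1977), pp.~77--87.

\bibitem{bressloff} P.~C. Bressloff, \emph{Spatiotemporal dynamics of continuum neural fields}, J. Phys. A, 45 (2012), 033001.

\bibitem{CO} S.~Coombes and M.~R. Owen, \emph{Evans functions for integral neural field equations with Heaviside firing rate function}, SIAM J. Appl. Dyn. Syst., 3 (2004), pp.~574--600.

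\bibitem{CSB} S.~Coombes, H.~Schmidt, and I.~Bojak, \emph{Interface dynamics in planar neural field models}, J. Math. Neurosci., 2 (2012), 9.

\bibitem{DvG} O.~Diekmann and S.~A. van Gils, \emph{Invariant manifolds for Volterra integral equations of convolution type}, J. Differential Equations, 54 (1984), pp.~139--180.

\bibitem{FS} G.~Faye and A.~Scheel, \emph{Center manifolds without a phase space}, Trans. Amer. Math. Soc., 370 (2018), pp.~5843--5885.

\bibitem{FT} G.~Faye and J.~Touboul, \emph{Pulsatile localized dynamics in delayed neural-field equations in arbitrary dimension}, arXiv:1402.0530 (2014).

\bibitem{F} S.~E. Folias, \emph{Nonlinear analysis of breathing pulses in a synaptically coupled neural network}, SIAM J. Appl. Dyn. Syst., 10 (2011), pp.~744--787.

\bibitem{FB} S.~E. Folias and P.~C. Bressloff, \emph{Breathing pulses in an excitatory neural network}, SIAM J. Appl. Dyn. Syst., 3 (2004), pp.~378--407.

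\bibitem{GS} M.~Golubitsky and I.~Stewart, \emph{Hopf bifurcation in the presence of symmetry}, Arch. Rational Mech. Anal., 87 (1985), pp.~107--165.

\bibitem{HKWW} F.~Hartung, T.~Krisztin, H.-O. Walther, and J.~Wu, \emph{Functional differential equations with state-dependent delays: theory and applications}, in Handbook of Differential Equations: Ordinary Differential Equations, vol.~3, Elsevier, 2006, pp.~435--545.

\bibitem{PK} N.~Parks and Z.~P. Kilpatrick, \emph{Heterogeneous delays bias bump stability while preserving a continuous attractor}, arXiv:2612.27747 (2026).

\bibitem{Spek} L.~Spek, M.~Polner, K.~Dijkstra, and S.~A. van Gils, \emph{Dynamics of delayed neural field models in two-dimensional spatial domains}, arXiv:2009.08362 (2020).

\bibitem{SR} M.~Steinherr Zazo and J.~D.~M. Rademacher, \emph{Lyapunov coefficients for Hopf bifurcations in systems with piecewise smooth nonlinearity}, arXiv:2006.07085 (2020).

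\bibitem{vG} S.~A. van Gils, S.~G. Janssens, Yu.~A. Kuznetsov, and S.~Visser, \emph{On local bifurcations in neural field models with transmission delays}, J. Math. Biol., 66 (2013), pp.~837--887.

\bibitem{VF} R.~Veltz and O.~Faugeras, \emph{A center manifold result for delayed neural fields equations}, SIAM J. Math. Anal., 45 (2013), pp.~1527--1562.

\end{thebibliography}
\end{document}
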